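\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\im}{\operatorname{im}}

\title{A necessary condition for dynamic equivalence\\ of ruled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Pomet, a control system that is dynamic equivalent, in a non-static way,
to a system of no larger dimension must be ruled. We give a further condition, which
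applies to ruled systems. Consider a system with $n$ states and $m$ controls, $2\le m<n$,
whose velocity sets are foliated by pieces of $r$-dimensional affine spaces ($r=m$ is the
control-affine case). Assume that $n-m\ge\min(r,20\,n^{2/3})$ and that the coefficients of
the ruling satisfy no algebraic partial differential equation on any open set, as is
generically true. Then the system is not flat. Every control-affine system dynamic
equivalent to it has dimension at least $n+m-r$, and is locally static equivalent to its
affine prolongation in case of equality. If moreover $(n-r)(m-r-1)>2r$, every dynamic
equivalence with a system of dimension at most $n$ is locally static.

In particular, the last conclusion holds for generic systems ruled by lines whenever
$3\le m<n$. Among generic control-affine systems of dimension $n$, dynamic and static
equivalence agree locally when $2\le m\le n-20\,n^{2/3}$.
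\end{abstract}

\section{Introduction}

Control systems are viewed here as underdetermined, time-invariant ordinary differential
equations. Two of them are \emph{static equivalent} if a diffeomorphism of the state
manifolds exchanges their solutions. They are \emph{dynamic equivalent} if their solutions
are exchanged by mutually inverse differential operators. The second notion goes back to
Hilbert and Cartan \cite{Hil,Car} and underlies differential flatness \cite{FLMR}. It is
hard to disprove, because the order of the operators is not given in advance.

With one control, the two notions agree for systems of equal dimension \cite{Car,CHS}. With
several controls, the basic obstruction is geometric. Rouchon \cite{Rou} and Sluis
\cite{Slu} proved that the velocity sets of a flat system are ruled. Pomet \cite{Pom}
extended this to arbitrary pairs: if a dynamic equivalence is not static, the system of
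larger dimension is ruled, and both are if the dimensions agree. This is the closest
earlier result. It shows that dynamic equivalence adds nothing for generic systems of a
given dimension, but it is silent on ruled systems, and these include all control-affine
ones.

Work on the ruled case has dealt mostly with special classes, or with the shape of a
possible equivalence. Martin and Rouchon \cite{MR} settled flatness for driftless systems
with two controls. Avanessoff and Pomet \cite{AP} gave lower bounds on the order of
parameterizations of ruled systems with three states and two controls. Stackpole \cite{Sta}
classified control-affine systems of that size under equivalences that involve only states
and controls. Clelland, Hu and Stackpole \cite{CHS} found relations between the order of an
equivalence and that of its inverse. Genericity of dynamic linearization is discussed in
\cite{Rou}, which also points to earlier work on the affine case.

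We show that being ruled is far from sufficient. Let a system with $n$ states and $m$
controls, $2\le m<n$, be ruled by affine spaces of dimension $r$, with
$n-m\ge\min(r,20n^{2/3})$. Adding the parameters of the ruling to the state gives a
control-affine system, its affine prolongation. We prove that, \emph{unless the
coefficients of the ruling satisfy an algebraic partial differential equation on some open
set}, every dynamic equivalence with a control-affine system maps that system onto the
affine prolongation by a static submersion. No bound on the order is assumed. For systems
ruled by lines with $3\le m<n$, this strengthens the conclusion of \cite{Pom}: a non-static
equivalence with a system of no larger dimension forces such an equation on the ruling. For
generic control-affine systems it reduces dynamic to static equivalence even when the
number $n-m$ of equations is only $20n^{2/3}$.

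The conclusions are local. The partial differential equation is not exhibited, so nothing
is decided about a particular system with polynomial coefficients. We do not claim that the
exponent $2/3$ is optimal.

\paragraph{Outline.}
Section~\ref{s-not} fixes notations and Section~\ref{s-sys} contains the definitions and
some examples. The results are stated and discussed in Section~\ref{s-res}, and proved in
Section~\ref{s-proofs}.

\section{Notations}\label{s-not}

Smooth means $C^\infty$; real analytic data are a special case. For a manifold $M$,
$J^K(M)$ is the space of $K$-jets of curves in $M$, the time being omitted. A smooth map
$\Phi$ from an open subset of $J^K(M)$ to $M'$ acts on curves as a differential operator.
Its $j$th prolongation $\Phi^{[j]}$ sends the $(K+j)$-jet of a curve to the $j$-jet of its
image. Vector fields act on vector-valued functions componentwise.

\section{Systems and equivalence}\label{s-sys}

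\subsection{Systems}
A \emph{system} of dimension $n$ with $m$ controls is a submanifold $\Sigma\subset TM$ of
dimension $n+m$, with $\dim M=n$, whose projection to $M$ is a submersion. Its solutions
are the smooth curves with velocity in $\Sigma$, and $\Sigma_K\subset J^K(M)$ is the
manifold of their $K$-jets. Locally a system reads $\dot y=f(y,u)$, and
$y,u,\dots,u^{(K-1)}$ are coordinates on $\Sigma_K$. We write
\[
D=\partial_t+f(y,u)\cdot\partial_y+\sum_{j\ge0}u^{(j+1)}\cdot\partial_{u^{(j)}}
\]
for the total derivative. The system is \emph{affine} if one can locally take
$f=f_0(y)+\sum_i u_if_i(y)$. Any system becomes affine when $u$ is added to the state.

\subsection{Ruled systems}
Let $1\le r\le m<n$ and put
\[
l=m-r,\qquad k=n-r,\qquad N=n+l=k+m .
\]
Split $x\in\R^n$ into $x_\I\in\R^k$ and $x_\II\in\R^r$. Let $w\in\R^l$, and write
$z=(x,w)\in\R^N$ and $v=(x_\II,w)\in\R^m$. Given smooth maps $a_0,\dots,a_r$ from an open
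set $O\subset\R^N$ to $\R^k$, consider the equation
\begin{equation}\label{e-ruled}
\dot x_\I=a_0(x,w)+\sum_{i=1}^r a_i(x,w)\,\dot x_\II^i .
\end{equation}

\begin{definition}
A system $\Sigma\subset T\R^n$ is \emph{$r$-ruled, with coefficients $a=(a_0,\dots,a_r)$},
if the map $(x,w,\dot x_\II)\mapsto(x,\dot x)$ given by \eqref{e-ruled} is a diffeomorphism
from an open subset of $O\times\R^r$ onto $\Sigma$. Its \emph{affine prolongation}
$\Sigma^+$ is equation \eqref{e-ruled} on the same open subset, read as an affine system
with state $z$ and controls $\dot v$.
\end{definition}

A system whose velocity sets are smoothly foliated by open pieces of $r$-dimensional affine
spaces is locally of this form; $w$ labels the leaves. For $r=m$ there is no $w$, and
$\Sigma^+=\Sigma$ is an arbitrary affine system.

\begin{definition}
The coefficients $a$ are \emph{transcendental} if no nonzero polynomial over $\Q$ in the
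components of $a$ and their partial derivatives vanishes identically on a nonempty open
subset of $O$. A point of $O$ is \emph{good} if all the Taylor coefficients of $a$ at that
point are algebraically independent over $\Q$.
\end{definition}

There are countably many such polynomials. So, by Baire's theorem, good points are dense
when $a$ is transcendental. For each polynomial and each ball of a countable base, the maps
$a$ for which the polynomial is nonzero somewhere in the ball form an open dense subset of
$C^\infty(O,\R^{k(r+1)})$. Transcendental coefficients therefore form a residual set. This
is the meaning of \emph{generic} in this paper.

\subsection{Dynamic and static equivalence}
We use the definitions of \cite{Pom}.

\begin{definition}\label{d-eq}
Systems $\Sigma\subset TM$ and $\Sigma'\subset TM'$ are \emph{dynamic equivalent} over open
sets $\Omega\subset J^K(M)$ and $\Omega'\subset J^{K'}(M')$ if there are smooth maps
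$\Phi:\Omega\to M'$ and $\Psi:\Omega'\to M$ whose operators are mutually inverse bijections
between the solutions of $\Sigma$ with jets in $\Omega$ and the solutions of $\Sigma'$ with
jets in $\Omega'$. These sets of solutions are assumed nonempty. The equivalence is
\emph{locally static} if, near each point of $\Omega'\cap\Sigma'_{K'}$, $\Psi$ is given by
a local diffeomorphism $M'\to M$ whose tangent map identifies an open part of $\Sigma'$
with an open part of $\Sigma$. A system is \emph{flat} if it is dynamic equivalent to a
trivial system $TM'$.
\end{definition}

Every $r$-ruled system is dynamic equivalent to its affine prolongation, since $w$ is a
function of $(x,\dot x)$. Only one half of an equivalence will be needed in the proofs.

\begin{definition}
A \emph{submersive operator} from $\Sigma'$ to $\Sigma^+$ is a smooth map $\phi$ from an
open subset of some $\Sigma'_K$ to $O$ with two properties. It sends solutions of $\Sigma'$
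to solutions of \eqref{e-ruled}. At every point, the differentials of the components of
\[
\phi_\I,\quad \phi_v,\quad D\phi_v,\quad D^2\phi_v,\ \dots
\]
are linearly independent, where $\phi_\I$ and $\phi_v$ are the $x_\I$- and $v$-parts of
$\phi$. The operator is \emph{static} if its derivatives with respect to
$u,\dot u,\dots$ all vanish.
\end{definition}

\subsection{Examples}\label{s-ex}

\noindent\textit{1.} Let the partial derivatives at $0$ of the components of $a$ be the
numbers $e^{-\sqrt{p}}$, with a different prime $p$ for each one. The Taylor series define
an entire map, and $0$ is good by the Lindemann--Weierstrass theorem. By analyticity, $a$
is transcendental on $\R^N$.

\smallskip\noindent\textit{2.} Take a nonvanishing control vector field of $\Sigma^+$ whose
$x$-part is nonzero, and choose coordinates $(y,\varsigma)$ in which it is
$\partial_\varsigma$. The equations of $\Sigma^+$ then do not contain $\dot\varsigma$.
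Where their derivative with respect to $\varsigma$ is nonzero, one of them gives
$\varsigma$ as a function of $(y,\dot y)$, and the others form a system $\Sigma'$ with
state $y$. It has dimension $n+l-1$ and is dynamic equivalent to $\Sigma$, and $x$ is not a
function of $y$.

\smallskip\noindent\textit{3.} Affine systems with $m=n-1$ that satisfy the strong
accessibility condition are flat near generic points \cite{CLM,FLMR}.

\section{Necessary conditions}\label{s-res}

\subsection{The ruled criterion}
Pomet's theorem \cite[Theorem 4.2]{Pom} says the following, on the projections of $\Omega$
and $\Omega'$ and under a mild condition on these sets. If $\Sigma$ and $\Sigma'$ are
dynamic equivalent and $n>n'$, then $\Sigma$ is ruled. If $n=n'$, then up to closure the
domains split into a part where both systems are ruled and a part where they are locally
static equivalent. We shall not use this result, but we start from the same observation,
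due in substance to Hilbert \cite{Hil} and Rouchon \cite{Rou}: one should vary the highest
derivative that occurs in the transformation.

\subsection{Main idea of the proofs}
Suppose that a non-static operator $\phi$ maps an affine system to $\Sigma^+$. Varying the
highest derivative in $\phi$ produces a family of curves in $O$, tangent to the control
directions.

If the Taylor coefficients of $a$ are algebraically independent, a derivation of the field
$\R$ can move them in any prescribed way. Applying it to all the identities satisfied by
$\phi$ shows that every infinitesimal deformation of $a$ is matched by a deformation $h$ of
$\phi$. The source system is deformed too, but only by functions that are constant along
the curves, and these cannot compensate for a deformation of $a$.

Each vector field on the source that $\phi$ sends to a control direction gives $k$
equations for the $N$ components of $h$. Some of them are lost because the vector field is
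itself deformed. The heart of the proof is the construction of $q$ such fields with
independent images, each losing at most $4q^2$ equations. With $q$ of order $\sqrt{n-m}$ we
get about $(n-m)^{3/2}$ equations for $h$. A compatibility condition then restricts the
deformation of $a$, which was arbitrary.

Differentiating coefficients with respect to a transcendence basis is a classical device,
and so is the Noetherian argument that yields the compatibility condition. The only other
tool is a theorem of Macaulay \cite{Mac}.

\subsection{The result for ruled systems}
Both theorems make the following assumption.

\medskip\noindent\textbf{(H)}\quad
\emph{$\Sigma$ is $r$-ruled with transcendental coefficients, $2\le m<n$, $1\le r\le m$,
and}
\[
n-m\ \ge\ \min\bigl(r,\ 20\,n^{2/3}\bigr).
\]

\begin{theorem}\label{t-main}
Assume \textup{(H)}. Then $\Sigma$ is not flat, over any open set. Let $\Sigma'$ be a
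system of dimension $n'$, dynamic equivalent to $\Sigma$ over some open sets.
\begin{enumerate}
\item If $(n-r)(m-r-1)>2r$, then $n'\ge n$. If $n'=n$, the equivalence is locally static.
\item If $\Sigma'$ is affine, then $n'\ge n+m-r$. If $n'=n+m-r$, the induced equivalence
between $\Sigma^+$ and $\Sigma'$ is locally static.
\end{enumerate}
\end{theorem}

This follows from a statement in which no inverse is required.

\begin{theorem}\label{t-op}
Assume \textup{(H)}. Every submersive operator from an affine system, with any numbers of
states and controls, to $\Sigma^+$ is static.
\end{theorem}

The proofs are in Section~\ref{s-proofs}. We first draw some consequences.

\paragraph{1.} For $r=1$ the inequality in (H) is automatic, and the condition in point~1
holds as soon as $m\ge3$. Pomet's conclusion can thus be strengthened as follows.

\begin{corollary}
Let $\Sigma$ be $1$-ruled, with $3\le m<n$. If it has a dynamic equivalence that is not
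locally static with a system of dimension at most $n$, then its coefficients satisfy a
nontrivial polynomial partial differential equation over $\Q$ on some nonempty open set.
This holds for every description of $\Sigma$ in the form \eqref{e-ruled} with $r=1$.
\end{corollary}

\paragraph{2.} Applying Theorem~\ref{t-op} in both directions reduces dynamic equivalence
to a static problem, even between systems with different values of $n$ and $r$.

\begin{corollary}
Two systems that satisfy \textup{(H)} are dynamic equivalent over some open sets if and
only if their affine prolongations are static equivalent over some open sets.
\end{corollary}

\paragraph{3.} For $r=m$, Theorem~\ref{t-main} concerns generic affine systems with
$2\le m\le\max(n/2,\,n-20n^{2/3})$. They are not flat, they are dynamic equivalent to no
affine system of smaller dimension, and their dynamic equivalences with affine systems of
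the same dimension are locally static. The constant $20$ has not been optimized; the second
term of the minimum in (H) matters only for $n>64000$.

\paragraph{4.} Example~2 shows that the conclusion of point~1 fails when $m-r\le1$, and
that $\Sigma'$ must be affine in point~2. Example~3 shows that some lower bound on $n-m$ is
needed.

\section{Proofs}\label{s-proofs}

Solutions of \eqref{e-ruled} are the curves on which the $\R^k$-valued form
\[
\omega=dx_\I-a_0\,dt-\sum_{i=1}^r a_i\,dx_\II^i
\]
vanishes. Vectors tangent to $O$ are regarded as having zero $t$-component, and $G$ is the
kernel of $\omega$ on these vectors. It has dimension $m$. It is spanned by the vectors
$e_i=\partial_{x_\II^i}+a_i\cdot\partial_{x_\I}$ and by the space $G_w$ of vectors with
zero $x$-part. The form $d\omega$ vanishes on $G_w\times G_w$, and
\begin{equation}\label{e-levi}
d\omega(e_i,\zeta)=\partial_\zeta a_i\qquad(\zeta\in G_w).
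\end{equation}

\subsection{Preliminaries: a formal setting and its linearization}\label{s-prelim}

In Sections~\ref{s-prelim} and~\ref{s-op} we assume (H), and we assume that $\phi$ is a
submersive operator from an affine system that is \emph{not} static. We shall reach a
contradiction.

In a chart, let $u^{(K)}$ be the highest derivative on which $\phi$ depends, and add the
lower ones to the state. The source remains affine, $\dot y=f_0(y)+\sum u_if_i(y)$, and now
$\phi=\phi(y,u)$. We may assume $\partial\phi/\partial u_1\ne0$ on an open set. As $\phi$
is an open map, this set contains a point whose image $\bar z$ is good. Fix an infinite jet
above that point and replace all functions by their Taylor series, at this jet or at
$\bar z$.

Let $\K_0$ be the field of fractions of formal power series, each in finitely many of the
centered variables $y,u,\dot u,\dots$. Let $\K$ be the same field with one more variable
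$s$. Put
\[
\psi=\phi(y,u_1+s,u_2,\dots),\qquad \xi=\partial_s,\qquad \hat D=D+sf_1 .
\]
Then $\K_0$ is the kernel of $\xi$ in $\K$, and $\xi\psi\ne0$. Let $\XX$ be the
$\K_0$-space of vector fields in the variables $y,u,\dot u,\dots$ with coefficients in
$\K_0$; infinitely many coefficients may be nonzero. These fields commute with $\xi$, and
$[\XX,D]\subset\XX$.

From now on the coefficients of $\omega$ and $d\omega$ are evaluated at $\psi$, so that
$\omega:\K^N\to\K^k$ is linear and onto, with kernel $G$. For a vector field $X$, let
$\psi_*X=(Xt,X\psi)$ and $\theta(X)=\omega(\psi_*X)$. Call $X$ \emph{horizontal} if
$\theta(X)=0$. The structure equation reads
\begin{equation}\label{e-struct}
\theta([X,Y])=X\theta(Y)-Y\theta(X)-d\omega(\psi_*X,\psi_*Y).
\end{equation}
Since $\phi$ sends solutions to solutions, $\theta(D)=0$ at $s=0$. Replace $u_1$ by $u_1+s$
in this identity, and then differentiate with respect to $\dot u_1$. Because the source is
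affine, this shows that $\hat D$ and $\xi$ are horizontal. As $[\xi,\hat D]=f_1$, we get
\begin{equation}\label{e-c}
c:=\theta(f_1)=-d\omega(\xi\psi,\psi_*\hat D),\qquad \theta(D)=-s\,c .
\end{equation}
For $X$ horizontal and $h\in\K^N$, define $\LL_Xh=X(\omega h)+d\omega(h,\psi_*X)$. For
$g\in\K$, and for $Y$ with $Yt=0$, we have
\begin{equation}\label{e-L}
\LL_X(gh)=g\,\LL_Xh+(Xg)\,\omega h,\qquad \LL_X(Y\psi)=\theta([X,Y]).
\end{equation}
In particular $\LL_\xi(W\psi)=0$ for all $W\in\XX$.

\paragraph{Linearization.}
Let $b=(b_0,\dots,b_r)$ be any polynomial map of the same size as $a$. Since $\bar z$ is
good, the Taylor coefficients of $a$ belong to a transcendence basis of $\R$ over $\Q$. So
there is a derivation $\delta$ of $\R$ that, acting on the coefficients of series in
$z-\bar z$, gives $\delta a=b$. Let $\delta$ act in the same way on $\K$ and on vector
fields. It commutes with partial derivatives and preserves $\K_0$. Put
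\[
h=\delta(\psi-\bar z),\qquad \beta=b\circ\psi,\qquad
\beta(X)=\beta_0\,Xt+\sum_{i=1}^r\beta_i\,X\psi_\II^i .
\]
Each coefficient of $a\circ\psi$ is a polynomial over $\mathbb Z$ in those of $a$ and
$\psi-\bar z$. Hence $\delta(a\circ\psi)=\beta+(\partial a\circ\psi)\,h$. If $X$ is
horizontal and $Xt$ is $0$ or $1$, applying $\delta$ to $\theta(X)=0$ gives
\begin{equation}\label{e-lin}
\LL_Xh=\beta(X)-\theta(\delta X).
\end{equation}

Call an expression \emph{negligible} if it is $\sum_j(\delta\gamma_j)\,\tau_j$, where the
sum is finite, $\gamma_j\in\K_0$, and the $\gamma_j$ and the vectors $\tau_j$ do not depend
on $\delta$. We write $\equiv$ for equality up to a negligible expression. A \emph{family}
is the $\K$-span $\HH$ of finitely many fields of the form $Y=\sum_js^jW_j$, where the sum
is finite and $W_j\in\XX$. For such a $Y$, the vector $(\delta Y)\psi$ is negligible, and
the same is true for $\xi$ and $\hat D$. If $X=\sum g_\alpha Y_\alpha\in\HH$, then
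$\delta X=\sum(\delta g_\alpha)Y_\alpha+\sum g_\alpha\,\delta Y_\alpha$. Therefore
\begin{gather}
\LL_\xi h\equiv\beta(\xi),\qquad \LL_{\hat D}h\equiv\beta(\hat D),\label{e-E1}\\
\LL_Xh\equiv\beta(X)\ \ \text{modulo }\theta(\HH),\qquad
\text{if $X\in\HH$ and $X\psi\in G$},\label{e-E2}\\
Xh_x\equiv0\ \ \text{modulo }\HH\psi_x,\qquad
\text{if $X\in\HH$ and $X\psi\in G_w$}.\label{e-E3}
\end{gather}
The subscript $x$ denotes the $x$-part, and \eqref{e-E3} comes from applying $\delta$ to
$X\psi_x=0$.

Finally, a \emph{phase} is a function $\rho=\ell(\psi-\bar z)$ with $\xi\rho\ne0$, where
$\ell$ is a real linear form. If $X_1\psi,\dots,X_p\psi$ are independent over $\K$, then
the tuples $(X_1\rho,\dots,X_p\rho)$ given by phases are Zariski dense in $\K^p$, because
$\R^N$ is Zariski dense in $\K^N$.

\subsection{Proof of Theorem~\ref{t-op}}\label{s-op}

We state four lemmas, deduce the theorem from them, and then prove them. The first two
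describe the obstruction. The last two supply the vector fields to which it is applied.

\begin{lemma}\label{l-comp}
Let $T$ be a finite-dimensional $\K$-space, $B:\K^{k(r+1)}\to T$ a linear map, and
$P:\K^N\to T$ a first-order differential operator. Write
$P(ge)=g\,Pe+\sigma(g)e$, where $\sigma(g)=\sum_i(X_ig)\sigma_i$ for some vector fields
$X_i$ and linear maps $\sigma_i$. Suppose that $Ph\equiv B\beta$ for all $\delta$ as above.
Let $E\subset\K^N$ be a subspace on which the $\sigma_i$ vanish, so that $P$ is linear on
$E$. If $\rho$ is a phase for which $\sigma(\rho)$ induces an injective map
$\K^N/E\to T/P(E)$, then
\[
\im B\subset P(E)+\im\sigma(\rho).
\]
\end{lemma}

For the second lemma, let $\pi:V\to V'$ be a linear map of finite-dimensional $\K$-spaces.
Let $L_1,\dots,L_p:V\to V'$ be additive maps with $L_i(ge)=gL_ie+(X_ig)\pi e$. For a
subspace $R\subset V'$, they induce a \emph{linear} map
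\[
A_R:\pi^{-1}(R)\to(V'/R)^p .
\]
Call $R$ \emph{regular} if, for some $\lambda\in\K^p$, no nonzero $\mu\in V'/R$ satisfies
$(\lambda_1\mu,\dots,\lambda_p\mu)\in\im A_R$. This is a Zariski open condition on
$\lambda$. The space $V'$ itself is regular.

\begin{lemma}\label{l-reg}
Let $\eta=(p+5)/6$ and suppose that $\dim V'\le\binom{p+4}{5}$. Every subspace
$C\subset V'$ is contained in a regular subspace $R$ such that
$\eta\,(\dim R-\dim C)\le\dim\ker A_R$.
\end{lemma}

\begin{lemma}\label{l-three}
Suppose $m\le k$. Then $e\mapsto d\omega(e,\psi_*\hat D)$ is injective on $G$. Moreover
there are a family $\HH$ with $\theta(\HH)=\K c$ and a field $X\in\HH$ such that
$X\psi\in G$ and $X\psi\notin\K\,\xi\psi$.
\end{lemma}

\begin{lemma}\label{l-many}
Let $q\ge1$ be an integer with $2q^2\le m$. There is a family $\HH$ with
$\dim\HH\psi\le4q^2$ and $\dim(\HH\psi\cap G)\ge q$.
\end{lemma}

\paragraph{First case: $n-m\ge r$, that is, $m\le k$.}
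Take $X$ from Lemma~\ref{l-three}, and let $U\subset G$ be the plane spanned by $\xi\psi$
and $X\psi$. The vector $\hat D\psi$ is not in $G$, since $\omega(\hat D\psi)=a_0\ne0$. So
$\hat D\psi,\xi\psi,X\psi$ are independent. By \eqref{e-E1} and \eqref{e-E2},
Lemma~\ref{l-comp} applies to
\[
P=(\LL_{\hat D},\LL_\xi,\LL_X),\qquad T=\K^k\oplus\K^k\oplus\K^k/\K c,\qquad E=G .
\]
With $\lambda=(\hat D\rho,\xi\rho,X\rho)$, the space $P(G)+\im\sigma(\rho)$ consists of the
triples
\begin{equation}\label{e-triple}
\bigl(\lambda_0\mu+d\omega(e,\psi_*\hat D),\ \ \lambda_1\mu+d\omega(e,\xi\psi),\ \
\lambda_2\mu+d\omega(e,X\psi)\bigr),\qquad \mu\in\K^k,\ e\in G .
\end{equation}
For $\lambda=(0,1,0)$, such a triple vanishes only if $e=0$ and $\mu=0$. Hence the
injectivity hypothesis holds for a Zariski dense set of values of $\lambda$ given by
phases. For these $\lambda$, every triple $(\beta(\hat D),\beta(\xi),\beta(X))$ with
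$\beta\in\K^{k(r+1)}$ has the form \eqref{e-triple}.

Take $\beta_0$ arbitrary and the other $\beta_i$ zero. We see that the pairs $(\mu,e)$ for
which the last two entries vanish form a space of dimension at least $k\ge m$. In such a
pair $e$ determines $\mu$, because $\lambda_1\ne0$. So every $e\in G$ occurs, and
\[
d\omega(e,\lambda_1X\psi-\lambda_2\xi\psi)\in\K c\qquad\text{for all }e\in G .
\]
Varying $\lambda$, we get $d\omega(G,U)\subset\K c$.

Now \eqref{e-triple} gives $\lambda_1\beta(X)-\lambda_2\beta(\xi)\in\K c$ for all $\beta$.
Varying $\lambda$ again, both $\beta(X)$ and $\beta(\xi)$ lie in $\K c$ for all $\beta$.
Since $k\ge2$, the $x_\II$-parts of $X\psi$ and $\xi\psi$ must vanish, so $U\subset G_w$.
But the $k\times l$ matrix $\partial a_1/\partial w$ is injective, since $l<k$ and $\bar z$
is good. By \eqref{e-levi}, $d\omega(e_1,U)$ has dimension $2$. This is a contradiction.

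\paragraph{Second case: $n-m<r$.}
Put $\nu=n^{1/3}$. By (H), $m\ge r>n-m\ge20\nu^2$. So $n>40\nu^2$ and $\nu>40$. Let
$p=\lfloor3\nu/5\rfloor\ge24$ and $\eta=(p+5)/6$. Then
\begin{equation}\label{e-num}
16p^2<6\nu^2,\qquad 4<\frac{\nu}{10}<\eta\le p,\qquad
n<5(p+1)^3\le\frac{(p+1)^5}{120}\le\binom{p+4}{5}.
\end{equation}
Apply Lemma~\ref{l-many} with $q=2p$. We get a family $\HH$ with $\dim\HH\psi<6\nu^2$, such
that $U=\HH\psi\cap G$ has dimension at least $2p$. Hence there are $X_1,\dots,X_p\in\HH$
whose images $X_i\psi$ lie in $U$ and are either
\begin{itemize}
\item[(a)] independent modulo $G_w$, or
\item[(b)] independent and contained in $G_w$.
\end{itemize}

In case (a), apply Lemma~\ref{l-reg} with $\pi=\omega$, $L_i=\LL_{X_i}$ and
$C=\theta(\HH)$, and let $R$ be the resulting subspace. By \eqref{e-E2},
Lemma~\ref{l-comp} applies with $P=(\LL_{X_i})_i$, $T=(\K^k/R)^p$, $E=\omega^{-1}(R)$ and a
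suitable phase. The map $B$ is onto, because the $x_\II$-parts of the $X_i\psi$ are
independent. Counting dimensions,
\[
p\,(k-\dim R)\ \le\ (\dim E-\dim\ker A_R)+(N-\dim E)\ =\ N-\dim\ker A_R .
\]
With Lemma~\ref{l-reg} and $\eta\le p$, this gives $\eta\,(k-\dim C)\le N$. Since
$k=n-m+l$, $N=n+l$ and $\eta\ge1$, we obtain $\eta\,(n-m-6\nu^2)\le n$. By \eqref{e-num}
the left-hand side exceeds $(\nu/10)\cdot14\nu^2>n$, a contradiction.

In case (b), apply Lemma~\ref{l-reg} with $V=V'=\K^n$, $\pi$ the identity, $L_i=X_i$ and
$C=\HH\psi_x$. Here $\ker A_R\subset R$, so $\eta(\dim R-6\nu^2)\le\dim R$. As $\eta>4$,
this gives $\dim R<8\nu^2$. Let $E=\{e\in\K^N:e_x\in R\}$, and let $\Lambda\subset\K^k$ be
spanned by $\omega E$ and $\LL_{\hat D}E$. Now $\omega$ vanishes on $G_w$, and
$\LL_{\hat D}$ is linear on $E$ modulo $\omega E$. Hence
\[
\dim\Lambda\le2\dim R+l<16\nu^2+l<k .
\]
By \eqref{e-E1} and \eqref{e-E3}, Lemma~\ref{l-comp} applies to
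\[
Pe=(X_1e_x,\dots,X_pe_x,\ \LL_{\hat D}e),\qquad T=(\K^n/R)^p\oplus\K^k/\Lambda,
\]
with $P(E)=\im A_R\oplus0$ and $\im B=0\oplus\K^k/\Lambda$. Choose the phase so that
$(X_i\rho)_i$ has the property in the definition of regularity. If the first component of
an element of $P(E)+\sigma(\rho)e$ vanishes, then $e\in E$, so its second component
vanishes too. The injectivity hypothesis therefore holds, and the lemma gives $\im B=0$.
This contradicts $\dim\Lambda<k$, and Theorem~\ref{t-op} is proved. \qed

\medskip
It remains to prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{l-comp}]
Fix a basis of a complement of $E$, and let $\mu$ be the column of coordinates of $h$
modulo $E$. Let $\chi$ be the column formed by $\mu$ and by the finitely many
$\delta\gamma_j$ that occur in the negligible term. Its entries depend on a finite set of
variables that is independent of $\delta$. Discard the components of the $X_i$ along the
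other variables, and then enlarge the set to accommodate all coefficients. We may thus work
over the field $\K'$ of fractions of series in finitely many variables.

Put $\partial=(\xi\rho)^{-1}\xi$, so that $\partial\rho=1$ and
$\partial(\delta\gamma_j)=0$. Let $\mathcal D$ be the ring of differential operators
generated by $\K'$ and the vector fields that annihilate $\rho$. Its elements commute with
$\rho$, and $[\partial,\mathcal D]\subset\mathcal D$. It is left Noetherian, because its
graded ring for the order filtration is a finitely generated commutative $\K'$-algebra.

Each $X_i$ is $(X_i\rho)\partial$ plus an element of $\mathcal D$. So, modulo $P(E)$, the
equation $Ph\equiv B\beta$ takes the form $\sigma(\rho)\partial\mu+A\chi=B\beta$, where $A$
is a matrix over $\mathcal D$. By injectivity we can solve for $\partial\mu$, and we obtain
\[
\partial\chi=A_1\chi+B_1\beta,\qquad A_2\chi=B_2\beta .
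\]
Here $A_1,A_2$ have entries in $\mathcal D$, $B_1,B_2$ have entries in $\K'$, and $B_2$
represents $B$ followed by the projection onto $T/(P(E)+\im\sigma(\rho))$. None of these
matrices depends on $\delta$. We must show that $B_2=0$.

Define $M_0=A_2$ and $M_{j+1}=[\partial,M_j]+M_jA_1$. By induction,
\[
M_j\chi=B_2\,\partial^j\beta+\sum_{i<j}S_{ji}\,\partial^i\beta ,
\]
where the $M_j$ and $S_{ji}$ are matrices over $\mathcal D$. By the Noetherian property,
there is $J\ge1$ such that the rows of $M_J$ are left $\mathcal D$-combinations of those of
$M_0,\dots,M_{J-1}$. Eliminating $\chi$, we find an operator
\[
Q=B_2\,\partial^J+\sum_{i<J}S_i\,\partial^i,\qquad S_i\text{ over }\mathcal D,
\]
that annihilates $b\circ\psi$ for every polynomial map $b$. The set of these $b\circ\psi$
is stable under multiplication by $\rho$. So it is also annihilated by the $J$-fold
commutator $[\dots[Q,\rho],\dots,\rho]=J!\,B_2$. Taking $b$ constant gives $B_2=0$.
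\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-reg}]
Let $\mathcal M$ be a $d$-dimensional space of homogeneous polynomials of the same degree
$j$ in $\lambda_1,\dots,\lambda_p$, with $d\le\binom{p+4}5$. We first show that
\begin{equation}\label{e-mac}
\dim(\lambda_1\mathcal M+\dots+\lambda_p\mathcal M)\ge\eta\,d .
\end{equation}
Multiplying by a power of $\lambda_1$, we may assume $j\ge5$. Macaulay's theorem \cite{Mac}
states that, for given $d$ and $j$, the left-hand side is smallest when $\mathcal M$ is
spanned by the first $d$ monomials of degree $j$ in lexicographic order. These monomials
are all divisible by $\lambda_1^{j-5}$. So it suffices to treat a set of $d$ monomials
$\lambda^\alpha$ of degree $5$. Give the product $\lambda_i\lambda^\alpha$ the weight
$\alpha_i+1$. The total weight is $d(p+5)$, and each monomial of degree $6$ receives weight
at most $6$. This proves \eqref{e-mac}.

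Suppose now that $R$ is not regular. The map
$\mu\mapsto(\lambda_i\mu)_i \bmod\im A_R$ is a matrix of linear forms in $\lambda$ that is
injective for no $\lambda$. So its kernel contains a nonzero homogeneous polynomial vector
$\mu(\lambda)$, with coefficients in $V'/R$. Let $R'/R$ be the span of these coefficients,
and let $d\ge1$ be its dimension. The components of $\mu(\lambda)$ then span a
$d$-dimensional space $\mathcal M$. The coefficients of $(\lambda_i\mu(\lambda))_i$ lie in
$\im A_R\cap(R'/R)^p$, and they span a space of dimension
$\dim\sum\lambda_i\mathcal M\ge\eta d$. The preimage of this space under $A_R$ lies in
$\ker A_{R'}$. Hence
\[
\dim\ker A_{R'}\ge\dim\ker A_R+\eta\,(\dim R'-\dim R).
\]
Start from $C$ and repeat this step until a regular subspace is reached.
\end{proof}

The last two proofs share an estimate, which is where submersivity is used at all orders.
For a $\K$-subspace $F\subset\K^N$, let
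\[
\WW(F)=\{W\in\XX: W\psi\in F\},\qquad
\varepsilon(F)=\dim_{\K_0}\bigl(\WW(F)+[\WW(F),D]\bigr)/\WW(F).
\]
The annihilator $\Lambda_0$ of $\WW(F)$ lies in the $\K_0$-span of $dy$ and $du$. Let $D$
act on $1$-forms by Lie derivative, $(D\alpha)(W)=D(\alpha(W))+\alpha([W,D])$, and put
$\Lambda_{i+1}=\Lambda_i+D\Lambda_i$. Then $\dim\Lambda_1/\Lambda_0=\varepsilon(F)$. Also
$D$ induces linear surjections $\Lambda_i/\Lambda_{i-1}\to\Lambda_{i+1}/\Lambda_i$, so
$\dim\Lambda_i\le\dim\Lambda_0+i\,\varepsilon(F)$.

Suppose that some $\Lambda_i$ contains $g$ independent $\K_0$-combinations of the
components of $d\phi_v$. By submersivity, these forms and all their successive derivatives
are independent. Comparing growth rates, we conclude that
\begin{equation}\label{e-grow}
\varepsilon(F)\ge g .
\end{equation}
Setting $s=0$ in minors shows that the vectors $W\phi$, $W\in\WW(F)$, span a space of
dimension at most $\dim F$. So we may always take $g\ge m-\dim F$, and
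\begin{equation}\label{e-grow2}
\varepsilon(F)\ge m-\dim F .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l-three}]
The matrix of $e\mapsto d\omega(e,\phi_*D)$ on $G$ is a $k\times m$ matrix of functions of
$(z,\dot v)$, affine in $\dot v$, evaluated at $(\phi,D\phi_v)$. At $z=\bar z$, $\dot v=0$,
it equals $-\partial a_0/\partial v$ plus a matrix of polynomials in the other Taylor
coefficients of $a$. Since $\bar z$ is good and $m\le k$, one of its $m\times m$ minors is
nonzero there. As $(\phi,D\phi_v)$ is a submersion, this minor gives a nonzero series. This
proves injectivity at $s=0$, and hence over $\K$. By \eqref{e-c}, $c\ne0$.

Let $F=\K\,\xi\psi$ and $\WW=\WW(F)$. The components of $\phi^*\omega$, restricted to
$\XX$, belong to $\Lambda_0$. By \eqref{e-struct}, their Lie derivatives are the components
of $W\mapsto d\omega(\phi_*D,W\phi)$. By the injectivity just proved, $\Lambda_1$ contains
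all components of $d\phi$. So \eqref{e-grow} gives $\varepsilon(F)\ge m\ge2$.

Let $W\in\WW$, with $W\psi=\alpha\,\xi\psi$. By \eqref{e-L} and \eqref{e-c},
$\theta([W,\hat D])=\alpha c$. Thus $X=[W,\hat D]-\alpha f_1$ is horizontal. It belongs to
the family spanned by $f_1$ and $[W,\hat D]=[W,D]+s[W,f_1]$, and $\theta$ maps this family
onto $\K c$. If $X\psi\notin F$ we are done.

Otherwise apply $\LL_\xi$, which vanishes on $F$, to $X\psi$. This gives
$\theta([W,f_1])=(\xi\alpha)c$. So $X'=[W,f_1]-(\xi\alpha)f_1$ is horizontal, and we are
done if $X'\psi\notin F$, with the family spanned by $f_1$ and $[W,f_1]$.

Otherwise apply $\LL_\xi$ to $X'\psi$, which gives $\xi^2\alpha=0$. Then
$\alpha_0=\alpha-s\,\xi\alpha$ lies in $\K_0$, and
\[
[W,D]-\alpha_0f_1=X-sX'\in\WW .
\]
If this happened for every $W\in\WW$, we would have $\varepsilon(F)\le1$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-many}]
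Define $F_0=0$, $\WW_j=\WW(F_j)$, and let $F_{j+1}$ be the $\K$-span of $F_j$ and of the
vectors $[W,D]\psi$, $W\in\WW_j$. Each $F_j$ is spanned by $\WW_j\psi$. Let $\HH_j$ be the
$\K$-span of $\WW_j$, and let $\mathcal N_j=\{X\in\HH_j:X\psi=0\}$. Put
\[
U_j=F_j\cap G,\qquad \hat U_j=\{[X,\hat D]\psi: X\in\mathcal N_j\},\qquad
S_j=\{\theta([X,D]):X\in\mathcal N_j\}.
\]
These are increasing sequences of $\K$-spaces, and $\hat U_j\subset G$ by \eqref{e-L}. Let
$n_j=\dim U_j$ and $\hat n_j=\dim\hat U_j$.

\smallskip\noindent\emph{Step 1: if $\dim F_{j+1}<m$, then $n_{j+1}>n_j$.}
Suppose $U_{j+1}=U_j$. Take $Y_1,\dots,Y_e\in\WW_{j+1}$, independent over $\K_0$ modulo
$\WW_j$. We claim that the $Y_i\psi$ are independent over $\K$ modulo $F_j$. If not, choose
a relation $\sum g_iY_i\psi\in F_j$ with as few nonzero terms as possible and with one
coefficient equal to $1$. Apply $\LL_\xi$, which annihilates $\XX\psi$ and therefore maps
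$F_j$ into $\omega F_j$. We get $\omega\bigl(\sum(\xi g_i)Y_i\psi\bigr)\in\omega F_j$, and
so
\[
\sum(\xi g_i)Y_i\psi\in F_j+U_{j+1}=F_j .
\]
This relation is shorter, so all $g_i$ lie in $\K_0$. Then $\sum g_iY_i\in\WW_j$, which is
impossible, and the claim is proved. Since $[\WW_j,D]\subset\WW_{j+1}$, the claim and
\eqref{e-grow2} give $\dim F_{j+1}-\dim F_j\ge\varepsilon(F_j)\ge m-\dim F_j$. This
contradicts $\dim F_{j+1}<m$.

\smallskip\noindent\emph{Step 2: $\dim S_j\le n_j+\hat n_j$.}
Let $X\in\mathcal N_j$. It annihilates $s$, $t$ and $\psi$, and hence the coefficients of
$d\omega$. By \eqref{e-struct} and \eqref{e-c},
\[
\theta([X,D])=X\theta(D)=-s\,Xc
=s\,d\omega\bigl([X,\xi]\psi,\psi_*\hat D\bigr)+s\,d\omega\bigl(\xi\psi,[X,\hat D]\psi\bigr).
\]
The field $[X,\xi]$ lies in $\HH_j$ and is horizontal by \eqref{e-L}, so
$[X,\xi]\psi\in U_j$. Thus
$S_j\subset d\omega(U_j,\psi_*\hat D)+d\omega(\xi\psi,\hat U_j)$.

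\smallskip\noindent\emph{Step 3: the numbers $d_j=\dim\omega F_j-\dim\omega F_{j-1}$
satisfy $d_{j+1}\le2n_j+\hat n_j$.}
The map $X\mapsto\theta([X,D])$ induces a $\K$-linear surjection
$\HH_j\to\omega F_{j+1}/\omega F_j$. For $j=0$ we have $\HH_0=\mathcal N_0$, so
$d_1\le\dim S_0$. For $j\ge1$ the map vanishes on $\HH_{j-1}$. The image of $\mathcal N_j$
has dimension at most $\dim S_j-\dim S_{j-1}$, because $S_{j-1}\subset\omega F_j$. Finally
$\HH_j/(\HH_{j-1}+\mathcal N_j)\simeq F_j/F_{j-1}$ has dimension $d_j+n_j-n_{j-1}$. Hence
\[
d_{j+1}-n_j-\dim S_j\ \le\ d_j-n_{j-1}-\dim S_{j-1}\ \le\ \dots\ \le\ d_1-\dim S_0\ \le\ 0,
\]
and Step~2 gives the stated bound.

\smallskip\noindent\emph{Step 4.}
Suppose that $n_i<q$ and $\hat n_i<q$ for all $i<j$, and that $n_0<\dots<n_{j-1}$. Then
$j\le q$, and Step~3 gives
\begin{equation}\label{e-cost}
\dim\omega F_j\le\sum_{i<j}(2n_i+q-1)\le2q(q-1).
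\end{equation}
If also $n_j<q$, then $\dim F_j<2q^2\le m$, so $n_j>n_{j-1}$ by Step~1 (when $j\ge1$). By
induction there is a first index $j\le q$ with $n_j\ge q$ or $\hat n_j\ge q$, and
\eqref{e-cost} holds for it.

If $n_j\ge q$, let $\mathcal Y=\WW_j$. Otherwise let $\mathcal Y$ consist of $\WW_j$ and
the fields $[W,D]+s[W,f_1]=[W,\hat D]$, $W\in\WW_j$; the span of $\mathcal Y\psi$ then
contains $\hat U_j$. In this second case $\theta([W,\hat D])=-\LL_{\hat D}(W\psi)$ is,
modulo $\omega F_j$, a linear function of $W\psi\in F_j$. So the span of
$\theta(\mathcal Y)$ has dimension at most
\[
\dim\omega F_j+\dim F_j\le4q(q-1)+q-1 .
\]
In both cases the span of $\mathcal Y\psi$ meets $G$ in dimension at least $q$, and its
image under $\omega$ has dimension at most $4q^2-q$. Choose elements of $\mathcal Y$ whose
images under $\theta$ form a basis of that image. Then add further elements, one at a time,
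until the span of their images meets $G$ in dimension $q$. They span the required family.
\end{proof}

\subsection{Proof of Theorem~\ref{t-main}}

Let $\Phi,\Psi$ be as in Definition~\ref{d-eq}. On jets of solutions,
$\Psi^{[j]}\circ\Phi^{[K'+j]}$ is the projection onto $\Sigma_j$. Every jet of a solution
of $\Sigma'$ above $\Omega'$ is in the image of $\Phi^{[K'+j]}$. So $\Psi^{[j]}$ is a
submersion into $\Sigma_j$ at every point. The components of $x_\I,v,\dot v,\dots,v^{(j)}$
are part of a coordinate system on $\Sigma_{j+1}$. Therefore $\phi=(x,w)\circ\Psi^{[1]}$ is
a submersive operator from $\Sigma'$ to $\Sigma^+$.

If $\Sigma'$ is affine, Theorem~\ref{t-op} shows that $\phi$ is locally a submersion
$M'\to O$. So $n'\ge N=n+m-r$. In case of equality $\phi$ is a local diffeomorphism. Its
tangent map sends $\Sigma'$ to $\Sigma^+$ by a map that is both an immersion and a
submersion. This proves point~2.

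If $\Sigma'$ were trivial, it would be affine and $\dot y$ would be arbitrary. The image of
the differential of $\phi:M'\to O$ would then lie in $G$, which is impossible for a
submersion. So $\Sigma$ is not flat.

For point~1, assume $k(l-1)>2r$. We first show that, at a good point, \emph{$G_w$ is the
only subspace of $G$ of dimension at least $l$ on which $d\omega$ vanishes}. Any other such
subspace contains one of dimension exactly $l$ that differs from $G_w$. So consider the
complex $l$-dimensional subspaces $Z$ with $\dim(Z\cap G_w)=l-j$, where
$1\le j\le\min(l,r)$. They form a variety of dimension $j(m-j)$. On the space of
$\mathbb C^k$-valued $2$-forms on $G$ that vanish on $G_w$, vanishing on a given $Z$
imposes
\[
k\left[\binom l2-\binom{l-j}2\right]
=j\left[\frac{k(l-1)}2+\frac{k(l-j)}2\right]>j\,(r+l-j)=j(m-j)
\]
independent linear conditions; we used $k\ge2$. The forms that vanish on some such $Z$
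therefore lie in a proper subvariety defined over $\Q$. At a good point, the coefficients
of $d\omega$ on $G$ are algebraically independent. Indeed, besides those in
\eqref{e-levi}, they are the $d\omega(e_i,e_j)$ with $i<j$, and
$\partial a_j/\partial x_\II^i$ occurs in this one only, with coefficient $-1$. So
$d\omega$ avoids that subvariety, and the assertion follows.

Now let $\Sigma'$ be arbitrary, $\dot y=f(y,u)$, with $n'\le n$. Apply Theorem~\ref{t-op}
to the affine system with state $(y,u)$. It shows that locally $\phi=\phi(y,u)$. The
coefficient of $\dot u$ in $\omega(\phi_*D)=0$ shows that $\phi^*\omega$ vanishes on the
fibers $\{t,y\text{ constant}\}$, and so does $\phi^*d\omega$. Hence the image $Z$ of
$\partial\phi/\partial u$ is a subspace of $G$ on which $d\omega$ vanishes. Since $\phi$ is
a submersion, $\dim Z\ge N-n'\ge l$.

Above good points we thus have $Z=G_w$. This forces $n'=n$ and
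$\partial\phi_x/\partial u=0$ at these points. They are dense, because $\phi$ is open, so
$\partial\phi_x/\partial u=0$ everywhere. Thus $\Psi=\phi_x$ is locally a submersion
$M'\to\R^n$ between manifolds of the same dimension. As in point~2, the equivalence is
locally static. \qed

\end{document}
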